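\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\op}{o_{\mathbb{P}}}
\newcommand{\Op}{O_{\mathbb{P}}}
\newcommand{\avg}[1]{\langle #1\rangle}

\begin{document}

\title{On the return of efficiency in Minority Games\\
with heterogeneous comfort levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Statistical mechanics predicts that fully heterogeneous comfort levels remove
the efficient phase of the batch Minority Game when the number $N$ of agents is
proportional to the number $P$ of information patterns. Here we ask whether a
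larger population can restore it, and prove that it can. We consider two random
binary strategies per agent and take the long-time limit before $N,P\to\infty$.
For any pairwise distinct comfort levels, chosen independently of the
strategies, there is a sharp transition at $N=\pi^2P^2$: with probability
tending to one the predictability is positive below this threshold and exactly
zero above it. The transition is driven by the vanishing fraction of agents
whose two strategies attend equally often. For continuously distributed levels
the efficient phase has infinite response, memory of initial conditions and,
from unbiased starts, a volatility of order $N/P^2$. We also compute the
predictability on the scale $N\propto P^2$ for levels with a smooth positive
density, and the shift of the critical point when a vanishing fraction of the
agents shares the median level.
\end{abstract}

\section{Introduction}

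A Minority Game (MG) becomes informationally efficient when it is sufficiently
crowded. If $N$ agents react to $P$ information patterns, the statistical
mechanics of the standard game places the transition at
$\alpha=P/N\simeq0.34$ \cite{book1,book2,prl,hc}. In larger populations the
pattern no longer helps to forecast the attendance, the response to
perturbations is infinite, agents remember their initial conditions, and
unbiased starts produce a large volatility. The usual explanation is a count of
dimensions: the agents who have not frozen onto one strategy are now numerous
enough to satisfy one constraint per pattern \cite{continuum}.

This scenario is sensitive to the way in which agents learn. In El-Farol type
games each agent judges the attendance against a comfort level \cite{elfarol}.
De Sanctis and Galla \cite{hetcl} found that an arbitrarily small spread of
these levels removes the transition and keeps the volatility low. Galla and De
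Martino \cite{GDM} then mixed heterogeneous agents with a fraction $q$ of
`optimal' agents, who share one learning rule. In games with comfort levels,
with impact correction and with incentives to trade they obtained an efficient
phase for $q>0$ and none for $q=0$. They concluded that efficiency requires a
finite fraction of optimal agents. Both studies use generating functionals in
the limit $N\to\infty$ at fixed $\alpha$.

Our purpose is to answer a question which that limit leaves open. If no two
agents have the same comfort level, does the attendance remain predictable
however many agents join the game? It does not. Call an agent \emph{balanced} if
their two strategies attend on the same number of patterns. The comfort level
cancels from the learning rule of such an agent, who is therefore optimal by
accident. Balanced agents form a fraction $p\simeq(\pi P)^{-1/2}$ of the
population and are invisible in the limit at fixed $\alpha$. We will see that
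the other agents leave an imbalance of length $\sqrt{NP}$ across the patterns,
and that each balanced agent can cancel a length $1/\sqrt\pi$ on average.
Efficiency hence returns when $Np/\sqrt\pi=\sqrt{NP}$, that is at
\[
N\simeq\pi^2P^2 .
\]

Specifically, we work with the batch game with two binary strategies per agent,
at infinite time. We prove that this threshold is sharp for all pairwise
distinct comfort levels (Theorem~\ref{th:main}). For continuously distributed
levels the other familiar features of the efficient phase are present above it
(Theorem~\ref{th:dyn}). For a distribution with a regular positive density at
its median we compute the predictability at fixed $N/P^2$
(Theorem~\ref{th:H}). We then locate the critical line of the mixed game of
\cite{GDM} for $q\to0$, with the optimal agents at the median
(Theorem~\ref{th:mixed}). Finally we show that exact efficiency does not return
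in the other two models of \cite{GDM} at $q=0$.

That stationary states of MGs minimise a convex function is a familiar idea
\cite{prl,elfarol}. We derive it from the dynamics by the argument used in
approachability and herding \cite{blackwell,welling}. Our function is the cost
of a penalised least absolute deviation regression, in which balanced agents are
noiseless observations. For Gaussian designs, Compton and Schramm \cite{CS} show
that convex M-estimators cannot be exact with much fewer than $\sqrt{NP}$ such
observations. The same scale appears here, and we need its sharp constant for
binary strategies. We also borrow Stein's exchangeable pairs \cite{stein} and
Pollard's convexity argument \cite{pollard}. No replica or generating functional
assumption is used.

\section{Definitions and general remarks on the stationary state}

Agent $i=1,\dots,N$ holds two strategies $\omega_i\pm\xi_i\in\{-1,1\}^P$ and a
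comfort level $\lambda_i\in\R$. The $2NP$ strategy entries are independent fair
signs. The comfort levels are always independent of the strategies. Unless a
distribution is specified, they are otherwise arbitrary and may depend on $N$
and $P$. We write $\one=(1,\dots,1)\in\R^P$ and
\[
S_i=\xi_i\cdot\one,\qquad T_i=\omega_i\cdot\one,\qquad
A[m]=\frac1{\sqrt N}\sum_i(\omega_i+m_i\xi_i)\quad (m\in[-1,1]^N).
\]
The batch dynamics of \cite{hetcl,GDM} reads
\be\label{dyn}
q_i(t+1)=q_i(t)-\frac2{\sqrt N}\bigl(\xi_i\cdot A(t)-\lambda_iS_i\bigr)+h_i,
\qquad A(t)=A[s(t)],\qquad s_i(t)=\sgn q_i(t),
\ee
with $\sgn0=1$. The fields $h_i$ are constant, and zero unless stated otherwise.
The unbiased start is $q_i(0)=0$ for all $i$.

Given $m\in[-1,1]^N$, define the drifts
$g_i=h_i-\frac2{\sqrt N}(\xi_i\cdot A[m]-\lambda_iS_i)$. We call $m$
\emph{stationary} if $m_i=\sgn g_i$ whenever $g_i\ne0$. With $|\cdot|$ the
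Euclidean norm, let
\be\label{Phi}
\Phi(A)=\frac{\sqrt N}2|A|^2-\sum_i\omega_i\cdot A
+\sum_i|\xi_i\cdot A-\lambda_iS_i| .
\ee
This function is strongly convex, and we denote its minimiser by $\bar A$.

\begin{lemma}\label{lem:dyn}
If $m$ is stationary then, from every initial condition,
$t^{-1}\sum_{t'<t}A(t')\to A[m]$ and $q_i(t)/t\to g_i$. At zero field there is a
stationary $m$ with $A[m]=\bar A$.
\end{lemma}

\begin{proof}
Put $Y(t)=\sum_{t'<t}(A(t')-A[m])$. Then
\be\label{qY}
q_i(t)=q_i(0)+tg_i-\frac2{\sqrt N}\,\xi_i\cdot Y(t).
\ee
Since $g_i(s_i-m_i)\le0\le q_i(s_i-m_i)$, we have
\[
2Y(t)\cdot(A(t)-A[m])=\sum_i\bigl(q_i(0)+tg_i-q_i(t)\bigr)(s_i(t)-m_i)
\le2\sum_i|q_i(0)| .
\]
The increments of $Y$ are bounded, so $|Y(t)|^2=O(t)$, and both limits follow.
The last assertion is the optimality condition $0\in\partial\Phi(\bar A)$.
\end{proof}

Thus $\avg{A|\mu}=\bar A^\mu$ for every initial condition, and an agent with
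$g_i\ne0$ freezes after a finite time. Let $\Pi$ be the orthogonal projection
onto $W=\one^\perp$, and let $W_1$ be the unit sphere of $W$. The mean
attendance $\avg A=\bar A\cdot\one/P$ need not vanish in this game, so
predictability and volatility are measured about it:
\be
H=\frac1P\sum_\mu\bigl(\avg{A|\mu}-\avg A\bigr)^2=\frac{|\Pi\bar A|^2}P,\qquad
\sigma^2=H+\limsup_{t\to\infty}\frac1{tP}\sum_{t'<t}|A(t')-\bar A|^2 .
\ee
Here $\sigma^2$ is the volatility $\avg{A^2}-\avg A^2$ of \cite{hetcl}. In the
notation of \cite{hetcl,GDM}, $H$ corresponds to $(1+c)/[2(1+\chi)^2]$, which
vanishes where the susceptibility diverges. The game is \emph{efficient} if
$H=0$.

The balanced agents form the set $\B=\{i:S_i=0\}$. As $S_i+P$ is binomial with
parameters $2P$ and $1/2$, we have $\E S_i^2=\E T_i^2=P/2$ and
\be
p=\mathbb P(S_i=0)=\binom{2P}{P}4^{-P}\sim\frac1{\sqrt{\pi P}},\qquad
\E|S_i|=Pp .
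\ee
The expected number of balanced agents and our control parameter are
\be
n=Np,\qquad \theta=\frac{\sqrt{\pi NP}}{n}\sim\frac{\pi P}{\sqrt N}.
\ee
From now on $N,P\to\infty$. We write `w.h.p.' for `with probability tending to
one', and $\op,\Op$ for orders of magnitude in probability.

\section{Three estimates for the disorder}

The first estimate concerns a single agent, whose index we omit. Let $\E_0$
denote expectation given $S=0$, and put
\[
f(u)=\sqrt\pi\,\E|\xi\cdot u|,\qquad
f_0(u)=\sqrt\pi\,\E_0|\xi\cdot u|=f_0(\Pi u).
\]
A sequence of unit vectors $v\in\R^P$ is \emph{flat} if
$|v|_\infty=\max_\mu|v_\mu|\to0$.

\begin{lemma}\label{lem:one}
\textup{(a)} There are absolute constants $C,c_0>0$ such that, for $u\in W$,
\[
\E[\xi\cdot u\mid S]=0,\qquad
\E[(\xi\cdot u)^2\mid S]=\frac{P^2-S^2}{P(2P-1)}|u|^2,\qquad
\E[(\xi\cdot u)^4\mid S]\le C|u|^4
\]
and $f_0(u)\ge c_0|u|$. Also $f(u)\ge c_0|u|$ for all $u\in\R^P$.

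\textup{(b)} If $v$ is flat, then $f(v)\to1$ and $f(u)\ge u\cdot v-o(1)|u|$
uniformly in $u$. If moreover $v\in W$, the same holds for $f_0$.

\textup{(c)} Let $\psi_\delta(x)=\cosh^{-2}(x/\delta)$ with $\delta>0$. For
$u,v\in W_1$ we have
$(u\cdot v)\,\E_0\psi_\delta(\xi\cdot u)\le2\delta+C_\delta|v|_\infty$.
\end{lemma}

\begin{proof}
Write $\xi^\mu=(x_\mu+x_{P+\mu})/2$ with $x$ uniform on $\{-1,1\}^{2P}$. Then
$\sum_jx_j=2S$, and $X=\xi\cdot u$ equals $x\cdot w$ with $w=(u,u)/2$.

(a) Given $S$ the $x_j$ are exchangeable, with
$\E[x_jx_k\mid S]=(4S^2-2P)/[2P(2P-1)]$ for $j\ne k$. As $\sum_jw_j=0$, this
gives the first two moments. Next expand $X^4$ and group the terms according to
which indices coincide. By inclusion--exclusion the fourth moment is a
combination, with bounded coefficients, of products of power sums of $w$ of
total degree four. Only $(\sum w_j^2)^2$ and $\sum w_j^4$ survive, which gives
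the bound. Without conditioning, $\E X^2=|u|^2/2$ and $\E X^4\le|u|^4$ for every
$u$. Both lower bounds now follow from H\"older's inequality
$\E|X|\ge(\E X^2)^{3/2}(\E X^4)^{-1/2}$.

(b) Let $\varphi$ be bounded with two bounded derivatives, and let $u\in W_1$.
Exchanging $x_j$ and $x_k$ preserves the conditional law and lowers $X$ by
$(x_j-x_k)(w_j-w_k)$. Taylor's formula therefore gives
\[
\E_0[(x_j-x_k)\varphi(X)]
=(w_j-w_k)\,\E_0[(1-x_jx_k)\varphi'(X)]+O(w_j^2+w_k^2),
\]
with a constant depending only on $\varphi$. Since $\sum_kx_k=\sum_kw_k=0$, the
average of $(w_j-w_k)(1-x_jx_k)$ over $k$ is $w_j+x_jX/(2P)$. Averaging over $k$
we obtain
\be\label{stein}
\E_0[\xi^\mu\varphi(\xi\cdot u)]
=\tfrac12u_\mu\,\E_0\varphi'(\xi\cdot u)+O(u_\mu^2+1/P).
\ee
The same formula holds for $\E$ and any unit vector $u$, as one sees by flipping
the sign of $x_j$. The rest of the argument is identical for $\E$ and $\E_0$.

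Take $u=v$ flat. The error vector in \eqref{stein} has length
$O(|v|_\infty)$, so the scalar product with $v$ gives
$\E[X\varphi(X)]=\frac12\E\varphi'(X)+o(1)$. The second moment of $X$ is
bounded. Choosing sines and cosines for $\varphi$ shows that the characteristic
function of any limit law satisfies $\chi'(t)=-t\chi(t)/2$. Hence $X$ converges
in law to a centred Gaussian $Z$ of variance $1/2$, and
$f(v)\to\sqrt\pi\,\E|Z|=1$. With $\varphi(x)=\tanh Kx$ we also get
\[
\E|\xi\cdot u|\ge u\cdot\E[\xi\,\varphi(\xi\cdot v)]
\ge(u\cdot v)\,\E[Z\tanh KZ]-o(1)|u|
\]
for all $u$. It remains to let $K\to\infty$.

(c) Use $\varphi(x)=\delta\tanh(x/\delta)$ in \eqref{stein} and take the scalar
product with $v$. The left side is at most $\delta\,\E_0|\xi\cdot v|\le\delta$,
and the error is $O(|v|_\infty)$.
\end{proof}

Part (b) holds along every flat sequence, so its errors are uniform over unit
vectors with $|v|_\infty\le\delta_P$, for any given $\delta_P\to0$. We may
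therefore evaluate the deterministic functions $f$ and $f_0$ at random flat
vectors.

The second estimate is a uniform law of large numbers. Suppose that the triples
$(\xi_i,\phi_i,L_i)$ are independent, where $\phi_i:\R\to\R$ is $L_i$-Lipschitz,
$\phi_i(0)=0$ and $L_i$ is bounded. The symmetrisation and contraction
inequalities \cite[Lemma 6.3 and Theorem 4.12]{LT} give, for bounded
$\mathcal K\subset\R^P$,
\be\label{contr}
\E\sup_{u\in\mathcal K}\Bigl|\sum_i\bigl(\phi_i(\xi_i\cdot u)
-\E\phi_i(\xi_i\cdot u)\bigr)\Bigr|
\le4\,\E\sup_{u\in\mathcal K}\Bigl|\sum_i\zeta_iL_i\,\xi_i\cdot u\Bigr|,
\ee
where the $\zeta_i$ are further independent fair signs. If $\mathcal K$ lies in
the unit ball, the right side is at most $4(P\sum_i\E L_i^2)^{1/2}$. Together
with $|\B|=n+\Op(\sqrt n)$, this shows that for every fixed Lipschitz function
$\phi$
\be\label{ulln}
\sup_{u\in W_1}\Bigl|\sum_{i\in\B}\phi(\xi_i\cdot u)
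-n\,\E_0\phi(\xi\cdot u)\Bigr|=\Op(\sqrt{nP})=\op(\sqrt{NP}).
\ee

The third estimate describes the imbalance left by frozen agents. Let
$\mathcal F$ be the $\sigma$-field generated by all $\lambda_i$, $S_i$ and
$T_i$.

\begin{lemma}\label{lem:V}
Let $m\in[-1,1]^N$ be $\mathcal F$-measurable, with $|m_i|=1$ for all but
$\op(N)$ agents. Then $V=\Pi\sum_i(\omega_i+m_i\xi_i)$ satisfies
$|V|=(1+\op(1))\sqrt{NP}$, and w.h.p.\ $v=V/|V|$ satisfies
$|v|_\infty\le3\sqrt{(\log P)/P}$.
\end{lemma}

\begin{proof}
Given $\mathcal F$, the vectors $V_i=\Pi(\omega_i+m_i\xi_i)$ are independent.
Each has exchangeable coordinates with sum zero, and $|V_i|^2\le P$. So $V_i$ is
centred and its covariance is $\Pi$ times a number at most $P/(P-1)\le2$. It
follows that $\E(\sum_{i\ne j}V_i\cdot V_j)^2\le8N^2P$. If $|m_i|=1$ then
$|V_i|^2\ge P-(|S_i|+|T_i|)^2/P$, and the subtracted term has mean at most $2$.
This proves the first claim. Given $\mathcal F$, each $V_i^\mu$ lies in an
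interval of length $2$. Hoeffding's inequality gives
$\mathbb P(|V^\mu|>2\sqrt{N\log P})\le2P^{-2}$, and we sum over $\mu$.
\end{proof}

\section{Minority Games with fully heterogeneous comfort levels}\label{sec:main}

We now locate the transition. For the moment the comfort levels are arbitrary.
If the game is efficient, then $\bar A=a\one$, where $a$ is the minimiser of
\be\label{line}
\Phi(x\one)=\frac{\sqrt NP}{2}x^2-x\sum_iT_i+\sum_i|S_i|\,|x-\lambda_i|
\ee
over $x\in\R$. We must decide whether $a\one$ minimises $\Phi$ on all of $\R^P$.

Call an agent \emph{tied} if $i\notin\B$ and $\lambda_i=a$. Set $m_i=0$ on $\B$,
and $m_i=\sgn[(\lambda_i-a)S_i]$ for agents who are neither balanced nor tied.
The optimality of $a$ says that the tied agents can be given values
$m_i\in[-1,1]$ for which $\sqrt NPa=\sum_i(T_i+m_iS_i)$. We choose them by
raising $m_iS_i$ from $-|S_i|$ to $|S_i|$, one agent at a time, until this
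equation holds. Then at most one tied agent has $|m_i|<1$, and $m$ is
$\mathcal F$-measurable. Lemma~\ref{lem:V} applies, and in its notation
\be\label{decomp}
\sum_i(\omega_i+m_i\xi_i)=\sqrt Na\one+V .
\ee

The competition between the balanced agents and the imbalance is measured by
\[
\Gamma(u)=\sum_{i\in\B}|\xi_i\cdot u|-V\cdot u=\Gamma(\Pi u).
\]
For $i\notin\B$, the vector $-m_i\xi_i$ is a subgradient at $a\one$ of the $i$th
absolute value in \eqref{Phi}, and it is the gradient unless $i$ is tied. If
there are $k$ tied agents, \eqref{decomp} therefore gives
\be\label{crit}
\Phi(a\one+u)-\Phi(a\one)\ge\Gamma(u),\qquad
\Phi'(a\one;u)\le\Gamma(u)+2k\sqrt P\,|u|,
\ee
where $\Phi'(A;u)$ is the one-sided derivative in the direction $u$. By
\eqref{ulln} and Lemma~\ref{lem:V}, uniformly on $W_1$,
\be\label{Gam}
\frac{\sqrt\pi}n\,\Gamma(u)=f_0(u)-\theta\,v\cdot u+\op(\theta).
\ee

Suppose first that $\limsup\theta<1$. By Lemma~\ref{lem:one}(a,b) the right side
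of \eqref{Gam} is at least $(1-\theta)f_0(u)-\op(1)\ge(1-\theta)c_0-\op(1)$. So
for some constant $c_1>0$, w.h.p.,
\be\label{slack}
\Gamma(u)\ge c_1n|u|\qquad\text{for all }u\in W .
\ee
The first inequality in \eqref{crit} then shows that $\bar A=a\one$.

Suppose next that $\liminf\theta>1$. Taking $u=v$ in \eqref{Gam} gives
$\Gamma(v)=\sqrt{NP}\,(\theta^{-1}-1+\op(1))$, which is below $-2\sqrt P$ w.h.p.
The second inequality in \eqref{crit} now yields
\be\label{ties}
\mathbb P(H=0\text{ and }k\le1)\to0 .
\ee
For pairwise distinct levels the condition $k\le1$ always holds.

It remains to identify $a$ when the levels are drawn independently from a fixed
distribution function $F$. By Chebyshev's inequality the right derivative of
\eqref{line} at a fixed $x$ is
\[
\sqrt NPx+NPp\,(2F(x)-1)+\Op(\sqrt{NP}).
\]
If $N/P\to\infty$, the middle term dominates whenever $F(x)\ne1/2$. Thus $a$
tends to the median, provided this is unique. For the bimodal distribution of
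\cite{hetcl}, with equal weights at $\pm\lambda_0\ne0$, the middle term vanishes
at $x=\pm\lambda_0/2$. Hence $|a|\le|\lambda_0|/2$ w.h.p.\ and $k=0$, so
\eqref{ties} covers this case as well. We have proved the following.

\begin{theorem}\label{th:main}
Fix $\varepsilon>0$ and let $N,P\to\infty$.

\textup{(a)} If $N\ge(1+\varepsilon)\pi^2P^2$, then $H=0$ w.h.p., for arbitrary
comfort levels independent of the strategies. If the levels are drawn
independently from a fixed distribution with a unique median, then $\avg A$
tends to that median in probability.

\textup{(b)} If $N\le(1-\varepsilon)\pi^2P^2$, then $H>0$ w.h.p., provided that
the levels are pairwise distinct, or are drawn independently and with equal
weights from two fixed values $\pm\lambda_0\ne0$.
\end{theorem}

Neither the width nor the shape of a continuous distribution of levels affects
the threshold. To see the sizes involved, consider the simulations of
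\cite{GDM}, where $NP=1.6\cdot10^5$. At $\alpha=0.02$ one has $P\simeq57$, so
about $7\%$ of a population with nominal $q=0$ is balanced. The line
$N=\pi^2P^2$ is reached only at $\alpha\simeq0.004$.

\section{Response, memory and volatility}

In this section the levels are drawn independently from a distribution without
atoms, and $N/P^2$ is bounded away from zero. The error in \eqref{ulln} is then
$\op(n)$. We first note that small groups of balanced agents have little
influence. For fixed $\delta>0$ we have $|x|\le1/\delta+(|x|-1/\delta)_+$ and
$(|x|-1/\delta)_+\le\delta x^2/4$. Applying \eqref{ulln} to the positive part
gives, w.h.p.,
\be\label{small}
\sum_{i\in J}|\xi_i\cdot u|\le2\delta n\qquad
\text{for all $u\in W_1$ and all $J\subset\B$ with $|J|\le\delta^2n$}.
\ee

Consider the efficient side, $N\ge(1+\varepsilon)\pi^2P^2$. We work on the
events \eqref{slack} and \eqref{small}, with $\delta=c_1/16$. Take any
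$J\subset\B$ with $|J|\le\delta^2n$ and any signs $(\tau_i)_{i\in J}$, and put
$V_J=V+\sum_{i\in J}\tau_i\xi_i$. Then
\be\label{slackJ}
\sum_{i\in\B\setminus J}|\xi_i\cdot u|-V_J\cdot u\ge\tfrac34c_1n|u|
\qquad(u\in W).
\ee
The sum is the support function of the symmetric convex set
$\{\sum_{i\in\B\setminus J}m_i'\xi_i:|m_i'|\le1\}\subset W$, so this set contains
$-V_J$. Choose such coefficients $m_i'$, and put $m_i'=\tau_i$ on $J$ and
$m_i'=m_i$ outside $\B$. By \eqref{decomp}, $A[m']=a\one$. Now apply non-zero
fields of signs $\tau_i$ on $J$, and none elsewhere. The profile $m'$ is
stationary, with $g_i=h_i$ on $J$. By Lemma~\ref{lem:dyn} the agents in $J$
freeze at $\tau_i$, however weak the fields are.

Initial conditions can achieve the same without fields. First run the game with
$q_i(0)=\tau_i$ and $h_i=3P\tau_i$ on $J$, and with $q_i(0)=h_i=0$ elsewhere.
Since $\frac2{\sqrt N}|\xi_i\cdot A(t)|\le2P$, the agents in $J$ play $\tau_i$ at
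all times. After a finite time all unbalanced agents, except possibly one tied
agent, play $m_i$. From then on
\be\label{late}
\sqrt N\,(A(t)-a\one)=V_J+\sum_{i\in\B\setminus J}s_i(t)\xi_i+r(t),\qquad
|r(t)|\le2\sqrt P .
\ee
Let $y(t)=\sum_{t'<t}\Pi A(t')$. For $i\in\B\setminus J$, equation \eqref{qY}
gives $s_i(t)\,\xi_i\cdot y(t)=-|\xi_i\cdot y(t)|$. As $\sqrt P=o(n)$, we deduce
from \eqref{slackJ} and \eqref{late} that at all late times
\be\label{restore}
\sqrt N\,y(t)\cdot\bigl(y(t+1)-y(t)\bigr)\le-\tfrac12c_1n|y(t)| .
\ee
The increments of $y$ are bounded, so $|y|$ decreases whenever it is large, and
$y$ is bounded. Now remove the fields and start each $i\in J$ at
$q_i(0)=K\tau_i$, with $K>\sup_{i,t}\frac2{\sqrt N}|\xi_i\cdot y(t)|$. By
induction on $t$, all agents make the same choices as before.

The case $J=\emptyset$ is the unbiased start. At late times with $y(t)\ne0$,
\eqref{restore} gives $\sqrt N|A(t)-a\one|\ge c_1n/2$. If $y(t)=0$, all balanced
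agents play $+1$. Since $\E|\sum_{i\in\B}\xi_i|^2\le nP=o(NP)$, the term $V$
then dominates \eqref{late} w.h.p., so that $y(t+1)\ne0$. The lower bound thus
holds for at least half of the late times. Conversely, by Lemma~\ref{lem:V} and
\eqref{ulln}, the right side of \eqref{late} has length at most $3n$ w.h.p.
Hence $\sigma^2$ is of order $n^2/(NP)\sim N/(\pi P^2)$.

Consider finally the inefficient side, $N/P^2\to\kappa\in(0,\pi^2)$. We count
the agents of zero drift, that is, those with $\xi_i\cdot\bar A=\lambda_iS_i$.
Almost surely at most $P$ of them are unbalanced. Indeed, any $P+1$ of the
$\xi_i$ satisfy a non-trivial relation $\sum b_i\xi_i=0$ determined by the
strategies. Zero drift would force $\sum b_iS_i\lambda_i=0$, which has
probability zero if these $S_i$ are non-zero.

For the balanced agents, let $u=\Pi\bar A/|\Pi\bar A|$, which exists w.h.p.\ by
Theorem~\ref{th:main}. Since $\Phi(\bar A)\le\Phi(a\one)$, \eqref{crit} gives
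$\Gamma(u)\le0$. By \eqref{Gam} and Lemma~\ref{lem:one}(a), w.h.p.\
$u\cdot v\ge c_2$ for some constant $c_2>0$. A balanced agent has zero drift
exactly when $\xi_i\cdot u=0$. By \eqref{ulln} and Lemma~\ref{lem:one}(c), the
number of such agents is at most
\[
\sum_{i\in\B}\psi_\delta(\xi_i\cdot u)\le n\,(2\delta/c_2+\op(1))
\]
for every $\delta>0$, and is therefore $\op(n)$.

At late times $\sqrt N(A(t)-\bar A)$ is a sum of terms $b_i\xi_i$, with
$|b_i|\le2$, over the agents of zero drift. By \eqref{small} its balanced part
has length $\op(n)$. Hoeffding's inequality gives
$\max_{i\ne j}|\xi_i\cdot\xi_j|\le3\sqrt{P\log N}$ w.h.p., so the squared length
of its unbalanced part is at most $4P^2(1+3\sqrt{P\log N})=o(P^3)$. Both $n^2$
and $NP$ are of order $P^3$, so $\sigma^2-H\to0$. We summarise these findings.

\begin{theorem}\label{th:dyn}
Let the comfort levels be drawn independently from a distribution without atoms.

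\textup{(a)} If $N\ge(1+\varepsilon)\pi^2P^2$, there are $c,C>0$, depending only
on $\varepsilon$, such that the following holds w.h.p. Any set of at most $cn$
balanced agents can be frozen onto any prescribed strategies, either by
arbitrarily weak constant fields or, at zero field, by the choice of initial
conditions. From the unbiased start,
\[
cN/P^2\le\sigma^2\le CN/P^2 .
\]

\textup{(b)} If $N/P^2\to\kappa\in(0,\pi^2)$, all but $\op(n)$ agents freeze
onto strategies that do not depend on the initial conditions. Moreover
$\sigma^2-H\to0$ in probability, uniformly over initial conditions.
\end{theorem}

The suppression of fluctuations found in \cite{hetcl} is thus confined to a
range of population sizes. From unbiased starts the volatility diverges again as
$N/P^2\to\infty$.

\section{Predictability in the inefficient phase}\label{sec:H}

We next determine how $H$ vanishes. Let $N/P^2\to\kappa\in(0,\infty)$, and let
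the levels be drawn independently from a fixed distribution function with
\be\label{reg}
F(\gamma+x)=\tfrac12+\rho x+O(x^2),\qquad\rho>0 .
\ee
Thus $\gamma$ is the median and $\rho$ is the density there. If \eqref{reg}
holds near $x=0$, it holds for all $x$.

We expand $\Phi$ about $\gamma\one$. Put $r_i=(\lambda_i-\gamma)S_i$, and
redefine $m_i=\sgn r_i$ if $r_i\ne0$ and $m_i=0$ otherwise. Let
$U=\sum_i(\omega_i+m_i\xi_i)$. Lemma~\ref{lem:V} applies to $\Pi U$, and
$U\cdot\one$ is a sum of independent centred variables. Hence
\be\label{U}
\Pi U=(1+\op(1))\sqrt{NP}\,v,\qquad U\cdot\one=\Op(\sqrt{NP}),
\ee
where $v\in W_1$ is flat w.h.p. For $D=b\one+u$ with $u\in W$ we have, almost
surely,
\be\label{expand}
\Phi(\gamma\one+D)-\Phi(\gamma\one)=\frac{\sqrt N}2|D|^2+\sqrt NP\gamma b
-U\cdot D+\sum_{i\in\B}|\xi_i\cdot u|+\sum_{i\notin\B}\ell_i(\xi_i\cdot D).
\ee
Here $\ell_i(x)=|x-r_i|-|r_i|+m_ix$ is $2$-Lipschitz and vanishes for
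$|x|\le|r_i|$.

Write $\Lambda=\log P$ and fix $K>0$. We evaluate \eqref{expand} up to
$\op(n/\Lambda)$, uniformly on the set $\mathcal K$ where $|b|\le K/\sqrt P$ and
$|u|\le K/\Lambda$. Recall that $n$ is of order $P^{3/2}$. The terms
$\sqrt N|D|^2/2$ and $b\,U\cdot\one$ are $\Op(P)$ and can be dropped. As in
\eqref{Gam},
\[
\sum_{i\in\B}|\xi_i\cdot u|-U\cdot u
=\frac n{\sqrt\pi}\bigl(f_0(u)-\theta\,v\cdot u\bigr)+\op(n/\Lambda).
\]

An agent contributes to the last sum in \eqref{expand} only if $i\notin\B$ and
$|r_i|\le K|S_i|/\sqrt P+K\sqrt P/\Lambda$. Let $I_i$ be the indicator of this
event. We have $\E I_i\to0$, because $|r_i|/\sqrt P$ has a limit law with no
atom at zero. We apply \eqref{contr} with $\phi_i=I_i\ell_i$ and $L_i=2I_i$. The
largest deviation of the sum from its mean on $\mathcal K$ has expectation at
most
\[
8K\bigl(\sqrt N+\sqrt{NP\,\E I_1}/\Lambda\bigr)=o(n/\Lambda).
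\]

To find the mean we first average over the comfort level. For $S_i=s\ne0$ and
fixed $x$, \eqref{reg} gives
\[
\E_{\lambda_i}\ell_i(x)=|s|\int_0^{x/s}\bigl(2F(\gamma+t)-1\bigr)\,dt
=\frac{\rho x^2}{|s|}+O\Bigl(\frac{|x|^3}{s^2}\Bigr).
\]
The binomial probabilities satisfy $p(1-s^2/P)\le\mathbb P(S=s)\le p$. Splitting
the sum at $|s|=\sqrt P$, we obtain $\E[|S|^{-1};S\ne0]=p(\Lambda+O(1))$.
Likewise $\E[S^{-2};S\ne0]=O(p)$. We insert $x=bS+\xi\cdot u$ and use
Lemma~\ref{lem:one}(a) and $\E|S|=Pp$. The mean of the sum is then
\[
n\rho\Bigl(Pb^2+\frac{\Lambda+O(1)}2|u|^2\Bigr)+O\bigl(nP|b|^3+n|u|^3\bigr)
=n\rho\Bigl(Pb^2+\frac\Lambda2|u|^2\Bigr)+o(n/\Lambda).
\]

We complete the square in $b$, with
$b_0=-\gamma\sqrt N/(2\rho n)=O(P^{-1/2})$, and change variables to
$x=\sqrt{P\Lambda}\,(b-b_0)$ and $y=\Lambda u$. Since $K$ was arbitrary,
uniformly for bounded $x$ and $|y|$,
\[
\frac\Lambda n\,\Phi=\text{const}+\rho x^2+\frac\rho2|y|^2
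+\frac{f_0(y)-\theta\,v\cdot y}{\sqrt\pi}+\op(1).
\]
Let $\beta=(\theta-1)_+/(\rho\sqrt\pi)$. Lemma~\ref{lem:one}(b) and $f_0\ge0$
give $f_0(y)\ge\min(\theta,1)\,v\cdot y-\op(1)$, with equality up to $\op(1)$ at
$y=\beta v$. Therefore $\Lambda\Phi/n$ exceeds its value at $(0,\beta v)$ by at
least
\[
\rho x^2+\frac\rho2|y-\beta v|^2-\op(1).
\]
On a sphere of any fixed radius about $(0,\beta v)$ this is positive w.h.p. By
convexity the minimiser of $\Phi$ lies inside that sphere. Hence
$\Lambda|\Pi\bar A|=\beta+\op(1)$, which is the following result.

\begin{theorem}\label{th:H}
Let the comfort levels be drawn independently from a fixed distribution
satisfying \eqref{reg}, and let $N/P^2\to\kappa\in(0,\infty)$. Then, in
probability,
\[
P(\log P)^2\,H\ \longrightarrow\
\frac1{\pi\rho^2}\Bigl(\frac\pi{\sqrt\kappa}-1\Bigr)_+^2 .
\]
\end{theorem}

The rescaled predictability vanishes continuously and quadratically at
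$\kappa=\pi^2$. The distribution enters only through its density at the median.
For the flat distribution on $[0,1]$ used in \cite{GDM}, $\rho=1$.

\section{Minority Games with few optimal agents}

We now add optimal agents as in \cite{GDM}. The levels are drawn independently
from
\be\label{mix}
R=q\,\delta_\gamma+(1-q)R_0,
\ee
where $R_0$ is a fixed distribution without atoms, $\gamma$ is a median of
$R_0$, and $q\to0$ at an arbitrary rate. It is convenient to use
$z=\sqrt{\pi\alpha}=\theta p$. Define
\be\label{zc}
d(z)=\sqrt{(z-p)_+^2+\gamma^2z^2},\qquad
z_c=\begin{cases}
p,& q\le|\gamma|p,\\[4pt]
\dfrac{p+\sqrt{(1+\gamma^2)q^2-\gamma^2p^2}}{1+\gamma^2},& q>|\gamma|p .
\end{cases}
\ee
One checks that $p\le z_c\le p+q$ and that $d(z_c)\ge q$, with equality if
$z_c>p$. Moreover $d(z)/z$ is bounded and non-decreasing. We show that $z_c$ is
the critical point.

Define $r_i$, $m_i$ and $U$ as in Section~\ref{sec:H}. Then \eqref{U} still
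holds, because $q+p\to0$ and $R$ has equal mass on the two sides of $\gamma$. We
have
\[
\Phi'(\gamma\one;u)=(\sqrt N\gamma\one-U)\cdot u+\sum_{i:\,r_i=0}|\xi_i\cdot u| .
\]
The sum has mean $N[qf(u)+(1-q)pf_0(u)]/\sqrt\pi$. By \eqref{contr} its
fluctuations on the unit sphere are $\Op(\sqrt{NP(q+p)})=\op(Nz)$. Put
$w=(z-p)_+v-\gamma z\one/\sqrt P$. This vector has length $d(z)$, and w.h.p.\
its direction is flat if $w\ne0$. Provided that $p=O(z)$, we obtain uniformly
over unit vectors $u\in\R^P$
\be\label{mixder}
\frac{\sqrt\pi}N\Phi'(\gamma\one;u)=\bigl[qf(u)-w\cdot u\bigr]
+\bigl[pf_0(u)-\min(z,p)\,v\cdot u\bigr]+\op(z).
\ee

Let $z\le(1-\varepsilon)z_c$. Theorem~\ref{th:main}(a) covers the case
$z\le(1-\varepsilon/2)p$, so by passing to subsequences we may assume the
opposite inequality. Then $z_c>p$, and hence $d(z)\le(1-\varepsilon)q$. Also
$q\ge z_c-p\ge\varepsilon z/2$. By Lemma~\ref{lem:one}, the right side of
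\eqref{mixder} is at least
\[
(q-d(z))f(u)-\op(z)\ge\tfrac12c_0\varepsilon^2z-\op(z).
\]
Thus $\bar A=\gamma\one$ w.h.p.

Let $z\ge(1+\varepsilon)z_c$. Then $d(z)\ge(1+\varepsilon)q$ and
$d(z)\ge z-p\ge\varepsilon z/(1+\varepsilon)$. Take $u=w/d(z)$, so that $\Pi u$
is a positive multiple of $v$. By Lemma~\ref{lem:one}(b), \eqref{mixder} equals
$q-d(z)+\op(z)$, which is negative w.h.p. Hence $\bar A\ne\gamma\one$.
Efficiency would now require $\bar A=a\one$ with $a\ne\gamma$. Almost surely at
most one agent has such a comfort level. Since $\theta\ge1+\varepsilon$, this
possibility is excluded by \eqref{ties}.

\begin{theorem}\label{th:mixed}
Let the comfort levels be drawn independently from \eqref{mix}, with $q\to0$ and
$N,P\to\infty$, and fix $\varepsilon\in(0,1)$. If
$\sqrt{\pi\alpha}\le(1-\varepsilon)z_c$, then $H=0$ w.h.p. If
$\sqrt{\pi\alpha}\ge(1+\varepsilon)z_c$, then $H>0$ w.h.p.
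\end{theorem}

For $\gamma=0$ the two kinds of optimal agent simply add up:
\[
\alpha_c\simeq\frac1\pi\Bigl(q+\frac1{\sqrt{\pi P}}\Bigr)^2 .
\]
The example in figure 2 of \cite{GDM} has $\gamma=1/2$. Its critical line
follows $\alpha_c\simeq4q^2/(5\pi)$ for $P^{-1/2}\ll q\ll1$. For $q\le p/2$ it
stays at $\alpha_c\simeq1/(\pi^2P)$.

\section{Impact correction and the grand-canonical Minority Game}

The other two models of \cite{GDM} behave differently at $q=0$. There,
efficiency means that the time average of $A(t)$ tends to zero. In the two cases
below, for every $N$, the probability that this happens for some initial
condition is at most $2^{-P}$.

Consider first impact correction with all $\eta_i<0$, and put
$M_i(t)=\sum_{t'<t}s_i(t')$. Along an efficient trajectory the learning rule of
\cite{GDM} gives
\[
q_i(t)=\frac{2\eta_i|\xi_i|^2}{N}M_i(t)+o(t).
\]
Let $\xi_i\ne0$ and $\delta>0$. At late times $|M_i|$ decreases whenever it
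exceeds $\delta t$, so $M_i(t)=o(t)$. Efficiency thus forces $\sum_i\omega_i=0$.

Consider next the grand-canonical game with binary strategies $a_i$. Let the
incentives $\epsilon_i$ be non-zero and independent of the strategies, with at
least one of them negative. Along an efficient trajectory
$q_i(t)/t\to-\alpha\epsilon_i$, so eventually exactly the agents with
$\epsilon_i<0$ trade. This forces $\sum_{i:\epsilon_i<0}a_i=0$.

In both cases $P$ independent, non-empty sums of fair signs must all vanish.
Each does so with probability at most $1/2$, which proves the claim.

\section{Conclusions}

We have shown that fully heterogeneous comfort levels move the transition to
efficiency of the batch MG from $N\propto P$ to $N\simeq\pi^2P^2$. A vanishing
fraction of accidentally optimal agents is then enough to remove all
predictability. This is compatible with the findings of \cite{hetcl,GDM} at
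fixed $\alpha$, since the new critical point lies at
$\alpha\simeq1/(\pi^2P)$. It does separate comfort levels from negative impact
corrections and non-zero incentives, which prevent exact efficiency at every
population size.

The mechanism relies on binary strategies, since with continuous entries no
agent is balanced. Our results concern infinite time, and we have not estimated
the equilibration time. Below the threshold we have not excluded memory among
the remaining $\op(n)$ agents, and above it we have found only the order of the
volatility. It would be of interest to settle these points, and to know whether
the same threshold governs the on-line game.

\end{document}
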